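# Learning Rates of Risk Extrapolation: Variance Penalization Is the Unique Optimum

Claude

*Autonomous unpublished manuscript*

## Abstract

Risk extrapolation makes group distributional robustness stronger by allowing negative weights on domains. Xie et al. (2020) show that one such objective coincides with Risk Variance Penalization (RVP) on models whose risk varies enough across domains. This article studies what can be learned without that condition, for every law-invariant uncertainty set. With $n$ random domains and a fixed number $m\ge2$ of samples in each, the minimax excess risk has order
$$n^{-1/2},\quad n^{-1/4},\quad n^{-1/8},\quad n^{-1/12},\quad\dots,\quad n^{-1/(4\lfloor m/2\rfloor)},\quad\text{or}\quad 1 .$$
All these rates occur, and no others do. The first occurs only for the average risk and the second only for RVP. For the two-parameter family of Xie et al., we also find the minimax risk up to universal constants, jointly in all parameters.

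## 1 Introduction

A model that performs well on average over its training domains can fail on a new one. Group distributionally robust optimization (group DRO) guards against this by reweighting the domains adversarially (Sagawa et al., 2020). Krueger et al. (2021) allow negative weights, which gives the method MM-REx, and they also propose a variance penalty.

Xie et al. (2020) connect these approaches through *quasi DRO*, in which the weights are at least $-\alpha$ and lie in a $\chi^2$ ball. Their Theorems 3 and 4 state that quasi DRO equals RVP, the mean of the domain risks plus a multiple of their standard deviation. Both theorems need a lower bound on the variance of the risk across domains. For losses in $[0,1]$, Theorem 3 asks that it exceed $16/m$. This excludes the nearly invariant models that the penalty is designed to find.

We ask how much of the equivalence survives when these models are included. We also ask whether some other uncertainty set could replace RVP. To make the answers independent of the algorithm, we compare population objectives by their minimax excess risk. There are three main results.

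- Theorem 2 gives the learning curve of every uncertainty set, up to constants that depend only on $m$. Only finitely many exponents are possible.
- Theorem 3 shows that RVP is isolated. For fixed $m$ it has rate $n^{-1/4}$, whereas every other objective except the average risk has rate $n^{-1/8}$ or worse.
- Theorem 4 gives the sharp rate of quasi DRO when $m$ also varies. For a fixed penalty level and fixed $m$, it matches the rate of RVP exactly when $\alpha\gtrsim n^{-3/4}$.

## 2 Related Works

**Distributional robustness.** Duchi and Namkoong (2019) prove variance expansions for nonnegative weights, on which Xie et al. build. Our objectives are a mean plus a deviation measure in the sense of Rockafellar et al. (2006). Bartl and Tangpi (2020) bound plug-in errors for law-invariant risk measures when the underlying variable is observed exactly. Eastwood et al. (2022) and Dwork et al. (2025) study generalization from random domains under quantile and threshold criteria.

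**Many small samples.** The closest work concerns binomial mixtures. Tian et al. (2017) and Vinayak et al. (2019) show that the mixing law can be estimated in Wasserstein distance at the optimal rate $1/m+1/\sqrt{m\log n}$, for $m\le n^{2/9-\epsilon}$. In contrast, a bounded $m$ suffices to estimate its variance (Sun et al., 2011) and to test homogeneity (Kania et al., 2025). So the fact that RVP can be learned from small domains is not new. Lepski et al. (1999) found a related distinction between even and non-even $L_r$ norms in Gaussian noise. These works treat particular functionals. We classify all objectives of the robust form and prove the converse that singles out RVP.

**Techniques.** Reducing a minimax rate to a modulus of continuity follows Donoho and Liu (1991). Moment matching and unbiased estimation of approximating polynomials follow Lepski et al. (1999) and Cai and Low (2011). The moment bound in Lemma 6 is a variant of Lemma 3 of Kania et al. (2025). A qualitative relative of our classification is the link between moment preferences and polynomial utility (Müller and Machina, 1987), which concerns functionals that are linear in the law.

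## 3 Preliminaries

The learner receives $m\ge2$ independent samples from each of $n$ independent domains $e\sim Q$. Losses lie in $[0,1]$, and $r(h,e)$ is the risk of a model $h\in\mathcal H$ in domain $e$. Write $X_h=r(h,e)$ for $e\sim Q$.

An *uncertainty set* $\mathcal U$ is any nonempty set of laws of integrable variables $U$ with $\mathbb EU=0$. The weight of a domain is $1+U$, which may be negative. For bounded $X$, define
$$D(X)=\sup\mathbb E[UX],\qquad \mathcal L(X)=\mathbb EX+D(X),$$
where the supremum runs over all laws in $\mathcal U$ and all couplings with $X$. Both quantities depend only on the law of $X$, so we also apply them to laws.

Let $Z_p$ equal $\pm1$ with probability $p/2$ each, and $0$ otherwise. Put
$$g(p)=D(Z_p),\qquad \kappa=g(1).$$
The number $\kappa$ is the strength of the penalty, and we assume that it is finite.

The population form of quasi DRO is
$$\mathcal U_{a,\lambda}=\{U:\ \mathbb EU=0,\ U\ge-a,\ \mathbb EU^2\le\lambda^2\}.$$
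On $n$ equally likely domains, the weights $q_i=(1+u_i)/n$ form the region $\mathcal Q_n(\alpha,\rho)$ of Xie et al., with
$$a=1+n\alpha,\qquad \lambda^2=\rho/n .$$
The case $a=1$ is $\chi^2$-DRO, and $\lambda=\infty$ is MM-REx. The case $a=\infty$ is RVP, where $D(X)=\lambda\,\mathrm{sd}(X)$. If $\lambda\le a$, then $\kappa=\lambda$.

Let $|\mathcal H|=K\ge2$ and assume $N:=n/\log K\ge1$. The *minimax excess risk* $\mathcal R$ is the infimum of all $t$ for which some learner achieves
$$\mathcal L(X_{\hat h})\le\min_{h\in\mathcal H}\mathcal L(X_h)+t$$
with probability at least $3/4$ on every problem with $K$ models. All our lower bounds use only the 0–1 loss.

The symbols $\lesssim$ and $\asymp$ hide universal constants. With a subscript $m$, the constants may depend on $m$, but never on $\mathcal U$. Thus the bounds also apply to sets that change with $n$.

## 4 Learning Rates of Risk Extrapolation

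We first describe all learning curves, then identify the fastest ones, and finally treat quasi DRO with growing $m$. Proofs are in the Appendix.

### 4.1 All possible rates

Under the 0–1 loss, $m$ samples per domain reveal only $m$ moments of $X_h$. The ambiguity left by $j$ moments is
$$\omega_j=\sup\big\{|D(X)-D(Y)|:\ X,Y\in[0,1],\ \mathbb EX^i=\mathbb EY^i\text{ for }i\le j\big\}.$$

**Proposition 1.** *For every uncertainty set,*
$$\mathcal R\asymp_m N^{-1/2}+g(N^{-1/2})+\omega_m .$$

The function $g$ can be any power $p^{1/r}$ with $r\ge1$, so this formula seems to allow a continuum of rates. However, $g$ and $\omega_m$ constrain each other. For even $k\le m$, define
$$A_k=\inf_{0<p\le1}\frac{g(p)+\omega_m}{p^{1/k}} .$$

**Theorem 2.** *For every uncertainty set and all $N\ge1$,*
$$\mathcal R\asymp_m N^{-1/2}+\sum_{k\le m,\ k\text{ even}}A_k\,N^{-1/(2k)}+\omega_m .\tag{1}$$
*Moreover, $A_2\asymp_m\kappa$. Conversely, every expression of the form (1) with nonnegative coefficients is the minimax excess risk of some uncertainty set, up to constants depending on $m$.*

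Fix $\mathcal U$, $m$ and $K$, and let $n\to\infty$. The slowest nonzero term of (1) dominates, which gives the list in the abstract. In particular, no objective has rate $n^{-1/3}$, $n^{-1/6}$ or $1/\log n$.

### 4.2 Uniqueness of RVP

We measure the distance from an objective to RVP of the same strength by
$$\Gamma=\sup_{X\in[0,1]}|D(X)-\kappa\,\mathrm{sd}(X)| .$$

**Theorem 3.** *Suppose that $\kappa>0$ and that $U\ge-a$ throughout $\mathcal U$, where $a=\infty$ is allowed. Then*
$$\mathcal R\gtrsim_m \kappa N^{-1/4}+\frac{\Gamma^2}{\kappa}N^{-1/8}+\frac{\kappa^2}{a}.$$
*If $m\le3$, then also $\mathcal R\ge\Gamma^2/(900\kappa)$ for every $n$.*

For RVP we have $\omega_m=0$ and $g(p)=\kappa\sqrt p$, so $\mathcal R\asymp_m N^{-1/2}+\kappa N^{-1/4}$. The three terms of Theorem 3 therefore say the following.

1. No objective of the same strength is easier to learn than RVP.
2. A fixed objective with $\kappa>0$ and rate $o(n^{-1/8})$ is exactly RVP. If $\kappa=0$, then $D\equiv0$ and the objective is the average risk.
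3. A lower bound on the weights leaves an error of order at least $\kappa^2/a$, however many domains are observed.

With two or three samples per domain, RVP and the average risk are the only objectives that can be learned consistently.

### 4.3 The sharp rate of quasi DRO

We now let $m$ vary. We assume $\lambda\le a$, a range that contains the radius used in Theorems 3 and 4 of Xie et al.

**Theorem 4.** *Let $\mathcal U=\mathcal U_{a,\lambda}$ with $0<\lambda<\infty$ and $\lambda\le a\le\infty$. Put $L=\min\{m,\log(e+N\lambda^4/a^4)\}$. Then, with universal constants,*
$$\mathcal R\asymp\frac{1+\lambda}{\sqrt N}+\frac{\lambda}{N^{1/4}\sqrt m}+\frac{\lambda^2}{a\sqrt{mL}} .\tag{2}$$

The first two terms are the minimax risk of RVP. The third is the exact cost of the constraint $q_i\ge-\alpha$. For fixed $m$, $\lambda$ and $K$, formula (2) becomes
$$n^{-1/4}+\frac1{1+n\alpha}.$$
Hence quasi DRO can be learned consistently if and only if $n\alpha\to\infty$. It has the rate of RVP if and only if $\alpha\gtrsim n^{-3/4}$.

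The models that force the third term have risk variance below $1/m$. They lie in the region that Theorem 3 of Xie et al. excludes, and no choice of learner removes their effect.

## 5 Examples

**Example 1.** Let $1\le r\le\infty$ have conjugate exponent $r'$, and take the centered variables with $\|U\|_{r'}\le1$. By duality,
$$D(X)=D_r(X):=\min_c\|X-c\|_r,\qquad g(p)=p^{1/r}.$$
If $r$ is even and $r\le m$, then $\omega_m=0$ and the rate is $n^{-1/(2r)}$. For every other $r$, Proposition 1 and Theorem 2 are compatible only if $\omega_m>0$, so consistent learning is impossible.

**Example 2.** For MM-REx, $D(X)=a(\operatorname{ess\,sup}X-\mathbb EX)$. Thus $g\equiv a$, and $\mathcal R\gtrsim_m a$ for all $n$. For $\chi^2$-DRO with a fixed $\lambda\in(0,1]$, Theorem 4 gives the rate $N^{-1/2}+1/m+1/\sqrt{m\log(eN)}$.

**Discussions.** The upper bounds use debiased estimators and are not claims about minimizing the plug-in objective. The distinctions matter for the large penalties used to seek invariance. Under the confidence-bound tuning $\lambda\asymp n^{-1/2}$ of Xie et al., with $\alpha\ge0$, formula (2) reduces to $N^{-1/2}$. We do not determine the best dependence on $m$ in Theorems 2 and 3.

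## 6 Conclusions

With a bounded number of samples per domain, robust objectives have only finitely many learning rates. RVP is the fastest nontrivial objective, and every other one is polynomially slower or cannot be learned. Quasi DRO shares its rate only when sufficiently negative weights are allowed, and Theorem 4 gives the required amount.

## 7 Appendix

### 7.1 Auxiliary Lemmas

We enlarge probability spaces whenever extra randomness is needed. The norm of a signed measure is its total variation.

**Lemma 5.** *The following hold for bounded variables.*

(a) *$D\ge0$, $D(X+Y)\le D(X)+D(Y)$, and $D(tX+c)=tD(X)$ for $t\ge0$.*

(b) *$D(\mathbb E[X\mid\mathcal G])\le D(X)$. In particular, $D(X)\le D(X+W)$ if $W$ is independent of $X$.*

(c) *If $\mathrm{law}(Y)\ge\theta\,\mathrm{law}(X)$ as measures, then $D(Y)\ge\theta D(X)$.*

(d) *If $|X|\le x$ and $\mathbb P(X\ne0)\le bp$, with $b\ge1$ and $p\in(0,1]$, then $D(X)\le6bx\,g(p)$. If $X\in[0,1]$, then $D(X)\le\kappa$.*

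(e) *If $U\ge-a$ throughout $\mathcal U$ and $X\le0$, then $D(X)\le a\,\mathbb E|X|$.*

*Proof.* The independent coupling gives $D\ge0$. A coupling of $U$ with $X+Y$ extends to one with $(X,Y)$, which gives subadditivity. The rest of (a), and (e), follow from the definition.

For (b), put $Y=\mathbb E[X\mid\mathcal G]$. Extend a coupling of $U$ with $Y$ so that $U$ and $X$ are independent given $Y$. Then $\mathbb E[UX]=\mathbb E[UY]$.

For (c), realize $Y$ as $X$ on an independent event of probability $\theta$, and as an independent variable otherwise. Then $\mathbb E[Y\mid X]=\theta X+\text{const}$, and (b) applies.

For (d), first let $S$ be centered with $|S|\le1$ and $\mathbb P(S\ne0)\le p$. On an event of probability $p$ containing $\{S\ne0\}$, round $S$ randomly to $\pm1$ without bias. The result has the law of $Z_p$, so $D(S)\le g(p)$ by (b). Taking $p=1$ proves the second claim. For the first, $D(X)\le D(X-X')$ for an independent copy $X'$. An independent uniform label splits $X-X'$ into $\lceil2b\rceil\le3b$ centered pieces. Each is bounded by $2x$ and is nonzero with probability at most $p$. Now apply (a). ∎

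It follows that $\omega_j\le\kappa$. By scaling, if $X$ and $Y$ lie in an interval of length $\ell$ and share $j$ moments, then
$$|D(X)-D(Y)|\le\ell\,\omega_j.\tag{3}$$

For a law $\nu$ on $[0,1]$, let $\mathsf P_\nu$ be the law of $m$ coin tosses with a common bias drawn from $\nu$.

**Lemma 6.** *If $\mathrm{KL}(\mathsf P_{\nu_0}\|\mathsf P_{\nu_1})\le1/(7N)$, then $\mathcal R\ge\mathcal L(\nu_1)-\mathcal L(\nu_0)$. The same conclusion holds for laws on $[-\frac12,\frac12]$ with $\nu_1(\{0\})\ge\frac14$ whose moment differences $d_j=\int y^j\,d(\nu_1-\nu_0)$ satisfy*
$$\sum_{j=1}^m\binom mj4^jd_j^2\le\frac1{28N}.\tag{4}$$

*Proof.* Let a domain consist of $K$ independent biases, and let an input consist of one toss of each coin. All labels are $0$, and model $i$ predicts the $i$-th toss. In problem $i$, bias $i$ has law $\nu_0$ and the others have law $\nu_1$. In a reference problem, all have law $\nu_1$. The divergence of each problem from the reference is at most $n/(7N)=(\log K)/7$.

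A learner whose excess risk is below $\mathcal L(\nu_1)-\mathcal L(\nu_0)$ must output $i$ in problem $i$ with probability at least $3/4$. By data processing and convexity, the average divergence is then at least the binary divergence $\mathrm{kl}(3/4,1/K)$. This is at least $(\log K)/6$: it exceeds $0.13$ for $K=2$, and it exceeds $\frac34\log K-0.57$ for $K\ge3$. This is a contradiction.

For the second claim, shift both laws by $\frac12$ and code the tosses as signs $z_i$. The density with respect to uniform signs is $\int\prod_i(1+2yz_i)\,d\nu(y)$, which is at least $\frac14$ for $\nu_1$. By Parseval's identity, the $\chi^2$ divergence is at most four times the left side of (4). Finally, $\mathrm{KL}\le\chi^2$. ∎

By invertibility of the Vandermonde matrix, there are signed measures $\pi_1,\dots,\pi_m$ on $\{0,-\frac1m,\dots,-1\}$ with
$$\int y^j\,d\pi_k=\mathbf 1\{j=k\},\qquad 0\le j\le m.$$
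Put $B=\sum_k\|\pi_k\|\ge1$, which depends only on $m$. Let $\pi_k^x$ be the image of $\pi_k$ under $y\mapsto xy$. For a nonnegative measure $\mu$ of mass at most one, write $[\mu]=\mu+(1-\|\mu\|)\delta_0$.

**Lemma 7.** *Let $X,Y\in[0,1]$, $x,b\ge1$ and $p\in(0,1]$. If $|\mathbb EX^k-\mathbb EY^k|\le bpx^k$ for all $k\le m$, then*
$$|D(X)-D(Y)|\lesssim_m bx\,(g(p)+\omega_m).$$

*Proof.* The measure $\sigma=\sum_k(\mathbb EX^k-\mathbb EY^k)x^{-k}\pi_k^x$ has total mass zero and norm at most $bBp$. The measures $\mathrm{law}(X)+\sigma_-$ and $\mathrm{law}(Y)+\sigma_+$ have the same moments of orders $0,\dots,m$. Normalize them to obtain variables $X',Y'\in[-x,1]$. By (3), $|D(X')-D(Y')|\le2x\omega_m$.

We can couple $X'$ with $X$ so that they differ with probability at most $bBp$, and by at most $2x$. Lemma 5(a,d) gives $|D(X')-D(X)|\le12bBx\,g(p)$. The same holds for $Y$. ∎

### 7.2 Proof of Proposition 1

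Put $\varepsilon=N^{-1/2}$. In each domain, the product of the first $j$ losses of $h$ is unbiased for $\mathbb EX_h^j$. By Hoeffding's inequality, with probability at least $3/4$ all $mK$ averages of these products have error at most $\sqrt{\log(8mK)/(2n)}\lesssim_m\varepsilon$.

For each $h$, choose a law on $[0,1]$ whose moments fit the averages within this tolerance. Output the model whose chosen law minimizes $\mathcal L$. Lemma 7 with $x=1$ and $p=\varepsilon$ gives the upper bound.

For the lower bound, apply Lemma 6 three times, with $c=c(m)$ small.

- Laws that share $m$ moments have the same $\mathsf P_\nu$, so $\mathcal R\ge\omega_m$.
- The pair $\nu_0=\delta_{-c\varepsilon}$, $\nu_1=\delta_0$ satisfies (4), so $\mathcal R\ge c\varepsilon$.
- The pair $\nu_0=\delta_0$, $\nu_1=\mathrm{law}(Z_{c\varepsilon}/2)$ satisfies (4). Hence $\mathcal R\ge g(c\varepsilon)/2\ge c\,g(\varepsilon)/2$, by Lemma 5(c). ∎

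### 7.3 Proof of Theorem 2

All sums here run over even $k$ with $2\le k\le m$. By Proposition 1, it suffices to show that
$$g(p)+\omega_m\asymp_m\omega_m+\sum_kA_kp^{1/k},\qquad0<p\le1.\tag{5}$$
The left side dominates each term on the right by definition. For the other direction, we reproduce each moment of $Z_p$ at its own scale.

Choose any $p_k\in(0,1]$, and put
$$x_k=(p/p_k)^{1/k},\qquad\sigma=\sum_kp_k\pi_k^{x_k},\qquad\mu=\sum_kp_k|\pi_k^{x_k}|,\qquad\theta=\frac1{1+B}.$$
The measure $\sigma$ has mass zero, and its moments of orders $1,\dots,m$ equal those of $Z_p$. Also, $\mu-\sigma$ is nonnegative with mass $\|\mu\|\le B$. Therefore
$$\nu_0=[\theta\mu],\qquad\nu_1=\big[\theta(\mathrm{law}(Z_p)+\mu-\sigma)\big]\tag{6}$$
are probability laws that share $m$ moments.

By Lemma 5(c), $D(\nu_1)\ge\theta g(p)$. A variable with law $\nu_0$ is a sum of disjointly supported variables, of which the $k$-th is bounded by $x_k$ and is nonzero with probability at most $p_k$. Thus $D(\nu_0)\le6\sum_kx_kg(p_k)$. By (3),
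$$\theta g(p)\le6\sum_kx_kg(p_k)+2\omega_m\Big(1+\sum_kx_k\Big)\le2\omega_m+6\sum_kp^{1/k}\,\frac{g(p_k)+\omega_m}{p_k^{1/k}}.$$
Taking the infimum over each $p_k$ proves (5).

The definitions give $2\kappa\ge A_2\ge A_4\ge\dots\ge\omega_m$. So (5) at $p=1$ yields $A_2\asymp_m\kappa$.

For the converse, take nonnegative coefficients $b_k,b_\infty$, and let $D=\sum_kb_kD_k+b_\infty D_\infty$, with $D_r$ as in Example 1. Its uncertainty set consists of the corresponding weighted sums of variables from the individual sets. Then $g(p)=\sum_kb_kp^{1/k}+b_\infty$. Each $D_k$ is determined by $m$ moments, so $\omega_m\le b_\infty$. Proposition 1 gives the required curve. ∎

### 7.4 Proof of Theorem 3

The first term follows from Theorem 2.

**The second term.** A variable $X\in[0,1]$ shares two moments with $\mathbb EX+\mathrm{sd}(X)Z_1\in[-\frac12,\frac32]$. Hence $\Gamma\le2\omega_2$ by (3).

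We next compare $\omega_2$ with $\omega_3$. Let $X,Y\in[0,1]$ share their mean and a variance $v_0>0$, and center both. For $R\ge1$, put
$$Y'=(1+1/R)Y,\qquad v=\operatorname{Var}Y'-v_0,\qquad t=\mathbb EY'^3-\mathbb EX^3.$$
Then $2v_0/R\le v\le1$ and $|t|\le9v_0$.

Let $W$ be independent of $X$, centered, and supported on the two roots of $w^2-(t/v)w-v$. Then $\mathbb EW^2=v$, $\mathbb EW^3=t$ and $|W|\le4.5R+1$. So $X+W$ and $Y'$ share three moments and lie in $[-7R,7R]$. By Lemma 5 and (3),
$$D(X)\le D(X+W)\le D(Y')+14R\omega_3\le D(Y)+\kappa/R+14R\omega_3 .$$
Take $R=\sqrt{\kappa/\omega_3}$, or let $R\to\infty$ if $\omega_3=0$. By symmetry in $X$ and $Y$, we obtain $\omega_2\le15\sqrt{\kappa\omega_3}$. Therefore
$$\omega_3\ge\Gamma^2/(900\kappa).$$

If $m\le3$, then $\mathcal R\ge\omega_m\ge\omega_3$. If $m\ge4$, Lemma 7 applies to any pair that shares three moments, with $b=1$, any $p$, and $x=p^{-1/4}$. Taking the infimum over $p$ gives $\omega_3\lesssim_mA_4$. Now use (1).

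**The third term.** Let $a<\infty$. Lemma 5(e), applied to $Z_1-1$, gives $\kappa\le a$. Put $s=\kappa/(2aB)$, and let $\sigma=\sum_ks^k\pi_k$ and $\mu=\sum_ks^k|\pi_k|$, with sums over even $k\le m$.

Form (6) with $sZ_1$ in place of $Z_p$. The two laws lie in $[-1,1]$ and share $m$ moments. Since $\mu$ is supported on $[-1,0]$ and has mass at most $Bs^2$, Lemma 5(c,e) gives
$$2\omega_m\ge D(\nu_1)-D(\nu_0)\ge\theta(\kappa s-aBs^2)=\frac{\theta\kappa^2}{4aB}.$$
As $\mathcal R\ge\omega_m$, the proof is complete. ∎

### 7.5 Proof of Theorem 4: Lower Bound

Write $\beta=\lambda/a\le1$. From now on, $C$ denotes universal constants.

**The first term.** Let $J=\lceil6\sqrt N\rceil$ and $p_j=j^2/(2J^2)$ for $0\le j\le J$. Along the risk laws $\mathrm{Bernoulli}(p_j)$, the objective moves from $0$ to $(1+\lambda)/2$. So some step increases it by at least $(1+\lambda)/(2J)$. For that step, the KL divergence in Lemma 6 is at most
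$$\frac{(p_{j+1}-p_j)^2}{p_{j+1}(1-p_{j+1})}\le\frac4{J^2}\le\frac1{7N}.$$

**The second term.** Take $\nu_0=\delta_0$ and $\nu_1=\mathrm{law}(sZ_{1/2})$, with $s=cN^{-1/4}m^{-1/2}$. The sum in (4) is at most $\sum_{j\ge2}(4ms^2)^j$, so (4) holds for a small universal $c$. The gap is at least $\lambda s/2$, by Lemma 5(c).

**The third term.** Let $a<\infty$ and $k=\lceil L\rceil\le m$. For small universal constants $c_1,c_2,c_3$, put
$$R=c_1\sqrt{k/m},\qquad\Delta=\frac R{\sqrt{6k^2+1}},\qquad\tau=c_2\Delta,\qquad s=c_3\beta\tau,$$
and let $I=\{y:\Delta\le|y|\le R\}$.

We use Bernstein's growth inequality. If a polynomial of degree at most $k$ is bounded by one on $[-1,1]$, then at $w\in\mathbb C$ it is bounded by $(|w|+|w^2-1|^{1/2})^k$. This is at most $e^3$ when $w$ is within $k^{-2}$ of an endpoint.

Suppose that $\deg T\le k$ and $|T|\le1$ on $I$. Write $T(y)=T_0(y^2)+yT_1(y^2)$. Then $|T_0|\le1$ and $|T_1|\le1/\Delta$ on $[\Delta^2,R^2]$, an interval of length $6k^2\Delta^2$. For complex $|z|\le\Delta$, the point $z^2$ is within $2\Delta^2$ of its left endpoint. Hence $|T(z)|\le2e^3$. By Cauchy's estimate, $P(y)=y(y-s)T(y)$ satisfies $|P'''|\le C/\Delta$ on $[-\Delta/2,\Delta/2]$.

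Consider the signed measure
$$\Lambda=\delta_s+\delta_{-s}-2\delta_0-\frac{s^2}{\tau^2}(\delta_{-2\tau}-2\delta_{-\tau}+\delta_0),$$
which annihilates affine functions. For some $y_1\in[-s,s]$ and $y_2\in[-2\tau,0]$,
$$\Big|\int P\,d\Lambda\Big|=s^2|P''(y_1)-P''(y_2)|\le Cc_2s^2.$$
By the Hahn–Banach and Riesz theorems, the functional $T\mapsto\int P\,d\Lambda$ is represented by a signed measure $v$ on $I$ with $\|v\|\le Cc_2s^2$.

Put $dw=dv/(y(y-s))$, so that $\int y^2\,d|w|\le Cc_2s^2$. Choose $b_0,b_s$ so that $w+b_0\delta_0+b_s\delta_s$ annihilates affine functions. Since $|y|\ge\Delta$ on $I$, each of $\|w\|$, $|b_0|$ and $|b_s|$ is at most $Cs/\Delta$. The measure
$$\sigma=\Lambda-w-b_0\delta_0-b_s\delta_s$$
annihilates affine functions and every $y(y-s)T(y)$ as above. It therefore annihilates all polynomials of degree at most $k$. Define
$$\nu_0=\Big[\tfrac14|w|+\tfrac{s^2}{4\tau^2}\delta_{-2\tau}\Big],\qquad\nu_1=\nu_0+\tfrac14\sigma.$$
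For small $c_2,c_3$, these are probability laws with $\nu_1(\{0\})\ge\frac14$ and $\nu_1\ge\frac14\mathrm{law}(sZ_1)$. Thus $D(\nu_1)\ge\lambda s/4$.

To bound $D(\nu_0)$, use Lemma 5(e) for the atom at $-2\tau$ and Cauchy–Schwarz for the rest. For small $c_2,c_3$,
$$D(\nu_0)\le\frac{as^2}{2\tau}+C\lambda s\sqrt{c_2}=\Big(\frac{c_3}2+C\sqrt{c_2}\Big)\lambda s\le\frac{\lambda s}8 .$$
The means agree, so the gap in $\mathcal L$ is at least $\lambda s/8\asymp\lambda\beta/\sqrt{mL}$.

It remains to check (4). We have $d_j=0$ for $j\le k$, which settles the case $k=m$. Otherwise $k\ge\log(e+N\beta^4)$. Since $\int y^2\,d|\sigma|\le Cs^2$, we have $|d_j|\le C\beta^2R^j$ for $j>k$. Using $\binom mj\le(em/j)^j$, the sum in (4) is at most
$$C\beta^4\sum_{j>k}(4ec_1^2)^j\le\frac{\beta^4e^{-k}}{28}\le\frac1{28N}$$
for small $c_1$. ∎

### 7.6 Proof of Theorem 4: Upper Bound

It suffices to estimate $\mathcal L(X)$ for one model from $n$ domains, with expected error of the order in (2) with $N$ replaced by $n$. Indeed, split the domains into $\lceil C\log K\rceil$ blocks and take the median of the block estimates for each model. By the Markov and Hoeffding inequalities, all $K$ medians have the required accuracy with probability at least $3/4$. Output their minimizer. If $N$ is too small to form the blocks, use $\mathcal R\le1+\lambda$.

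Below, $L$ is defined with $n$ in place of $N$. The average loss estimates $\mathbb EX$ with expected error at most $n^{-1/2}$, so only $D$ remains. Let $X_1,\dots,X_n$ be the true risks of the sampled domains, with empirical law $\nu_n$ and empirical average $\mathbb E_n$.

**Step 1: sampling the domains.** Let $S$ and $S_n$ be the survival functions of $X$ and $\nu_n$. For a law in $\mathcal U_{a,\lambda}$ with decreasing rearrangement $u$ on $(0,1)$, the optimal coupling is monotone and has value $\int_0^1\int_0^{S(y)}u(p)\,dp\,dy$. Monotonicity and $\int u^2\le\lambda^2$ give $|u(p)|\le\lambda(p^{-1/2}+(1-p)^{-1/2})$. Hence
$$\mathbb E|D(\nu_n)-D(X)|\le2\lambda\int_{\{0<S<1\}}\mathbb E|S_n-S|\,\big(S^{-1/2}+(1-S)^{-1/2}\big)\,dy\le\frac{4\lambda}{\sqrt n}.$$

We now condition on the domains and estimate $D(\nu_n)$. If $a=\infty$, replacing it by $\lambda\sqrt n$ leaves $D(\nu_n)$ unchanged and adds at most $\lambda/\sqrt n$ to (2). So assume $a<\infty$, and put $\beta=\lambda/a$.

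**Step 2: duality.** For $\tau>0$, let
$$\psi_\tau(y)=\sup_{u\ge-1}\Big(uy-\frac{\tau u^2}2\Big)=\frac{(y+\tau)_+^2}{2\tau}-y-\frac\tau2.$$
The maximizer is $u_\tau(y)=\psi_\tau'(y)=\max\{y/\tau,-1\}$. Finite-dimensional Lagrange duality gives
$$D(\nu_n)=a\inf_{\eta\in[0,1],\,\tau>0}\Big\{\frac{\tau\beta^2}2+\mathbb E_n\psi_\tau(X-\eta)\Big\}.\tag{7}$$
For $0<s<\tau$, the supremum formula and $|u_{\tau+s}|\ge|u_\tau|/2$ imply
$$\psi_{\tau+s}+\frac s8u_\tau^2\le\psi_\tau\le\psi_{\tau-s}-\frac s8u_\tau^2.\tag{8}$$

**Step 3: polynomial approximation.** Put $\Omega=\sqrt{mL}/7\le m/7$ and $\delta=1/\Omega$. Let $\|f\|_V$ be the supremum norm plus the total variation of $f$ on $[0,1]$. Fix $\eta\in[0,1]$ and $\tau\ge\delta$, and write $\psi=\psi_\tau(\cdot-\eta)$ and $u=\psi'$. We construct a polynomial $P=P_{\eta,\tau}$ of degree at most $m$ such that, on $[0,1]$,
$$|P-\psi|\le C\delta u^2,\qquad\|P'-u\|_V\le\frac{C\delta}\tau,\qquad\|P^{(j)}\|_V\le\frac{C(2\Omega)^{j-2}}\tau\quad(j\ge2).\tag{9}$$
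If $\tau\ge1$, then $\psi$ is quadratic on $[0,1]$ and we take $P=\psi$. Assume $\tau<1$.

Fix an even Schwartz function $\varphi$ whose Fourier transform is nonnegative, supported in $[-1,1]$, and equal to one near zero. Convolution with $\varphi_\delta=\varphi(\cdot/\delta)/\delta$ preserves polynomials. Therefore
$$f:=\psi*\varphi_\delta-\psi=\frac{\delta^2}\tau F\Big(\frac{\cdot-\eta+\tau}\delta\Big),\qquad F=\tfrac12y_+^2*\varphi-\tfrac12y_+^2,$$
where $F,F',F''$ are bounded and decay faster than any power. In particular, $|f'(\eta)|\le C\delta^2/\tau^2$. Define
$$\Phi(x)=(\psi*\varphi_\delta)(x)-f(\eta)-f'(\eta)(x-\eta)\frac{\varphi((x-\eta)/\delta)}{\varphi(0)}.$$

We first check that $\Phi$ satisfies (9).

- The difference $\Phi-\psi$ and its derivative vanish at $\eta$. For $|x-\eta|\le\tau/2$, its second derivative is at most $C\delta/\tau^2$ in absolute value, so $|\Phi-\psi|\le C\delta u^2$. Elsewhere $|u|\ge\frac12$ and $|\Phi-\psi|\le C\delta^2/\tau\le C\delta$.
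- The second bound follows from $F''\in L^1$ and the bound on $f'(\eta)$.
- The function $\Phi'''$ has Fourier support in $[-\Omega,\Omega]$ and $L^1(\mathbb R)$ norm at most $C/\tau$. Bernstein's inequality states that differentiating such a function multiplies its $L^1$ norm by at most $\Omega$. Since $\Phi^{(j)}(-\infty)=0$, we get $\|\Phi^{(j)}\|_V\le C\Omega^{j-2}/\tau$ for all $j\ge2$.

Let $P$ be the Taylor polynomial of $\Phi$ at $\eta$ of degree $m$. Since $|\Phi^{(m+1)}|\le C\Omega^{m-1}/\tau$, for $1\le j\le m$ we have
$$|\Phi-P|\le\frac{C\delta^2}\tau\,\frac{\Omega^{m+1}}{(m+1)!}\,(x-\eta)^2,\qquad\|(\Phi-P)^{(j)}\|_V\le\frac{C\Omega^{j-2}}\tau\,\frac{\Omega^{m+1-j}}{(m+1-j)!}.$$
If $i\ge m/2$, then $\Omega^i/i!\le1$. If $i=m+1-j<m/2$, then $j>m/2$ and $\Omega^i/i!\le e^\Omega\le2^j$. Together with $|x-\eta|\le|u|$ and $\delta\le\tau$, these bounds prove (9).

**Step 4: uniform control of the noise.** In each domain, replace every power $x^j$ in $P$ by the average product of $j$ distinct losses. Let $\hat P$ be the average of the results over domains. Expanding the losses $\ell_i^e$ around $X_e$ gives
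$$\hat P-\mathbb E_nP(X)=\sum_{j=1}^m\frac1{j!}\,\mathbb E_n\big[P^{(j)}(X)\zeta_j\big],$$
where $\zeta_{j,e}$ is the average of $\prod_{i\in J}(\ell_i^e-X_e)$ over subsets $J$ of size $j$. These variables are independent across domains and centered, with variance at most $\binom mj^{-1}\le(j/m)^j$.

Order the domains by $X_e$, and put $M_j=\max_i|\frac1n\sum_{e\le i}\zeta_{j,e}|$. Summation by parts and Doob's inequality give, for every function $f$,
$$|\mathbb E_n[f(X)\zeta_j]|\le\|f\|_VM_j,\qquad\mathbb EM_j\le2(j/m)^{j/2}/\sqrt n .$$

The term $\mathbb E_n[u\zeta_1]$ needs a separate bound. For every $\eta,\tau$, the vector $(u(X_e))_e$ lies in one of the $n+1$ spaces spanned by $1$, $\mathbf 1\{e>i\}$ and $X_e\mathbf 1\{e>i\}$. Let $W_0$ be the largest empirical $L^2$ norm of a projection of $\zeta_1$ onto these spaces. By Hoeffding's lemma, each orthonormal coordinate is sub-Gaussian with variance proxy $1/(4mn)$. Hence
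$$|\mathbb E_n[u\zeta_1]|\le(\mathbb E_nu^2)^{1/2}W_0,\qquad\mathbb EW_0^2\lesssim\frac{\log(2n)}{mn}\lesssim\frac1{m\sqrt n}.$$

Combine these bounds with (9). For $s\ge\delta$, simultaneously for all $\eta$ and all $\tau>s$,
$$|\hat P-\mathbb E_n\psi|\le\Big(C\delta+\frac s{16}\Big)\mathbb E_nu^2+\frac Ws,\tag{10}$$
where
$$W=4W_0^2+C\delta M_1+C\sum_{j=2}^m\frac{(2\Omega)^{j-2}}{j!}M_j .$$
Now use $\delta\sqrt m\le7$, the bound $j^j\le e^jj!$, and the Cauchy–Schwarz estimate $\sum_{i\ge0}z^i/\sqrt{i!}\le\sqrt2e^{z^2}$. With $z^2=4e\Omega^2/m\le L/4$, they give
$$\mathbb EW\lesssim\frac{e^{L/4}}{m\sqrt n}.$$

**Step 5: the estimator.** Take
$$s=C'\delta+\frac{e^{L/8}}{\beta n^{1/4}\sqrt m},\qquad\hat D=a\inf_{\eta\in[0,1],\,\tau>s}\Big\{\frac{\tau\beta^2}2+\hat P_{\eta,\tau}\Big\},$$
with the infimum over rational parameters. Choose $C'\ge1$ so that the coefficient of $\mathbb E_nu^2$ in (10) is at most $s/8$. By (8),
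$$\mathbb E_n\psi_{\tau+s}(X-\eta)-\frac Ws\le\hat P_{\eta,\tau}\le\mathbb E_n\psi_{\tau-s}(X-\eta)+\frac Ws.$$
Comparing with (7), we obtain
$$\mathbb E|\hat D-D(\nu_n)|\le a\Big(\frac{s\beta^2}2+\frac{\mathbb EW}s\Big)\lesssim\frac{\lambda\beta}{\sqrt{mL}}+\frac{\lambda e^{L/8}}{n^{1/4}\sqrt m}.$$
If $n\beta^4\le1$, then $e^{L/8}\lesssim1$. Otherwise $e^{L/8}\sqrt L\lesssim e^{L/4}\lesssim n^{1/4}\beta$, and the second term is at most a constant times the first. Together with Step 1, this proves (2). ∎
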